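# The optimal rate of approximation by flows with finitely many layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Li, Lin and Shen identified the least time needed to approximate a diffeomorphism by flows of a control family with a sub-Finsler geodesic distance. Their theorem leaves the number of composed flows, or layers, unbounded. We prove a finite-layer version with the optimal rate. Take any symmetric, uniformly bounded and uniformly Lipschitz family on a compact $n$-dimensional manifold. Every map within geodesic distance $T$ of the identity is uniformly approximated by $N$ layers of total duration $T$, with error of order $1/N$ for $n=1$, $\sqrt{\log N}/N$ for $n=2$, and $N^{-1/2-1/n}$ for $n\ge3$. All three rates are optimal over this class of families, including the logarithm. No Banach manifold structure is assumed.

## 1. Introduction

A residual network computes a map through $N$ successive updates
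$$x_k=x_{k-1}+t_kf_k(x_{k-1}),\qquad f_k\in\mathcal F,\quad k=1,\dots,N,\tag{1.1}$$
where the architecture prescribes the family $\mathcal F$. In the dynamical systems view of deep learning [8], the $k$-th update is replaced by the flow of $f_k$ for time $t_k$. A network then has two budgets: its horizon $T=\sum t_k$ and its number of layers $N$. When both are unlimited, mild conditions on $\mathcal F$ give universal approximation [13].

Cheng, Li, Lin and Shen [6] studied the case in which only $T$ is limited. Their main theorem assumes that $\mathcal F$ is compatible with a Banach manifold of diffeomorphisms. It states that the least horizon allowing arbitrarily accurate approximation is a geodesic distance, whose local norm is the gauge of the closed convex hull of $\mathcal F$.

Inside a geodesic ball this is a density statement, like the theorem of Weierstrass. A convex combination of fields is imitated by switching rapidly between them, and the theorem does not count the switches. We prove the corresponding theorem of Jackson type: we determine how well $N$ layers can do with no more than the minimal time.

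Several rates in $N$ are known. Sampling layers at random gives an $L^2$ error of order about $N^{-1/2}$ for ReLU architectures. This was shown by E, Ma and Wu [9] for flow-induced spaces and by Geshkovski and Ruiz-Balet [11] for Sobolev diffeomorphisms. When a fixed finite number of fields is mixed, cyclic switching [10] and sum-up rounding [18] give first-order bounds with constants that depend on this number. Soltanalian [21] applies such rounding to entire input–output maps. Sandberg [19] obtains first-order convergence for differential inclusions, where the control may depend on the initial point. For linear combinations of ReLU units, Matoušek [14] and Siegel [20] improved on the sampling rate by repeatedly discarding terms with the help of discrepancy theory.

We apply this last strategy to compositions, for an arbitrary family. Moving the switching time between two adjacent layers can delete one of them. If many switching times are moved together, the error is controlled by the partial sums of a sequence of Lipschitz maps, averaged over time. We balance these sums at the best possible order. The resulting rate holds in the uniform norm and beats $N^{-1/2}$ in every dimension. Dimension two is critical, and there we construct a family whose flows record the averaged partial sums in their endpoint. This shows that a factor $\sqrt{\log N}$ is necessary.

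## 2. Problem formulation and main results

### 2.1. Notations

Let $M\subset\mathbb R^d$ be a compact smooth submanifold of dimension $n\ge1$, possibly with boundary. Vector fields on $M$ are tangent to $M$ and to $\partial M$, and $\varphi_f^t$ is the flow of $f$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. Positive constants $c,C$ may change from line to line.

A nonempty family $\mathcal F$ of vector fields is *$L$-admissible* if $\mathcal F=-\mathcal F$ and every $f\in\mathcal F$ has $\|f\|\le L$ and $\operatorname{Lip}f\le L$. These are the standing assumptions of [6]. The closed convex hull $K$ of $\mathcal F$ in $C(M,\mathbb R^d)$ is then compact.

A *control* is a Borel map $u:[0,T]\to K$. Its flow solves
$$X_u(t,x)=x+\int_0^tu(s)(X_u(s,x))\,ds,$$
and $X_u(t,\cdot)$ is a homeomorphism of $M$ with bi-Lipschitz constant $e^{Lt}$. We use the same terms for fields on $\mathbb R^n$ supported in a fixed ball.

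### 2.2. Formulation and main results

A *network* with $N$ layers and horizon $T$ is a composition
$$\varphi_{f_N}^{t_N}\circ\dots\circ\varphi_{f_1}^{t_1},\qquad f_i\in\mathcal F,\quad t_i\ge0,\quad \sum_it_i=T.$$
Let $\mathcal A_{\mathcal F}(T,N)$ be the set of these maps and $\mathcal A_{\mathcal F}(T)=\bigcup_N\mathcal A_{\mathcal F}(T,N)$. Following [6], for homeomorphisms of $M$ put
$$d_{\mathcal F}(\psi_1,\psi_2)=\inf\{T>0:\psi_1\in\overline{\mathcal A_{\mathcal F}(T)\circ\psi_2}\},\qquad \mathbf C_{\mathcal F}(\psi)=d_{\mathcal F}(\psi,\mathrm{Id}),$$
with closure in the supremum norm. The error with $N$ layers is
$$\mathcal E_{\mathcal F}(\psi;T,N)=\inf\{\|\varphi-\psi\|:\varphi\in\mathcal A_{\mathcal F}(T,N)\}.$$

The local norm is $\|v\circ\psi\|_\psi=\|v\|_{\mathcal F}=\inf\{s>0:v\in sK\}$. A curve $\gamma$ of homeomorphisms, parametrized by $[0,1]$, is *horizontal* if
$$\gamma(t)=\gamma(0)+\int_0^tv(s)\circ\gamma(s)\,ds$$
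for a Borel map $v:[0,1]\to C(M,\mathbb R^d)$ with $\int_0^1\|v\|_{\mathcal F}\,dt<\infty$. The last integral is its length. This integral form is the one used in the proof of [6, Theorem 2.1], and it requires no charts.

Define
$$r_n(N)=\begin{cases}N^{-1},&n=1,\\ N^{-1}\sqrt{\log(N+1)},&n=2,\\ N^{-1/2-1/n},&n\ge3.\end{cases}$$

**Theorem 2.1.** *Let $\mathcal F$ be $L$-admissible, and let $\psi_1,\psi_2$ be homeomorphisms of $M$.*

*(i) We have*
$$d_{\mathcal F}(\psi_1,\psi_2)=\inf\Big\{\int_0^1\|\dot\gamma(t)\|_{\gamma(t)}\,dt:\ \gamma\text{ horizontal},\ \gamma(0)=\psi_2,\ \gamma(1)=\psi_1\Big\},$$
*and the infimum is attained when it is finite.*

*(ii) If this distance is at most $T\in(0,\infty)$, then for every $N\ge1$ there is $\varphi\in\mathcal A_{\mathcal F}(T,N)$ with*
$$\|\varphi\circ\psi_2-\psi_1\|\le C_M\,LTe^{3LT}\,r_n(N).$$
*The constant $C_M$ depends only on $M\subset\mathbb R^d$.*

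The rate is optimal on every manifold and at every horizon.

**Theorem 2.2.** *Fix $M$ and $L,T>0$.*

*(i) There is $c>0$ with the following property. For every $N\ge1$ there are a finite $L$-admissible family $\mathcal F$ of smooth fields, supported in the interior of $M$, and a diffeomorphism $\psi$ such that*
$$\mathbf C_{\mathcal F}(\psi)\le T,\qquad\mathcal E_{\mathcal F}(\psi;T,N)\ge c\,r_n(N).$$

*(ii) For every positive sequence $\epsilon_N\to0$ there are a single $L$-admissible family $\mathcal F$ and a single $\psi$ with $\mathbf C_{\mathcal F}(\psi)\le T$ such that $\mathcal E_{\mathcal F}(\psi;T,N)\ge\epsilon_Nr_n(N)$ for infinitely many $N$.*

Theorem 2.1 is proved in Section 4, and Theorem 2.2 in Sections 3 and 5.

**Remark 2.3.** Theorem 2.1(i) is the formula of [6, Theorem 2.1], without the compatibility hypothesis and with a minimizer. Its proof is a relaxation argument of a classical kind [3, 23], close to the one in [6]. The main new results are Theorem 2.1(ii) and Theorem 2.2.

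### 2.3. Implications for approximation theory

For fixed $L$ and $T$, the worst-case number of layers needed for accuracy $\varepsilon$ on a geodesic ball of radius $T$ has order
$$\varepsilon^{-1}\quad(n=1),\qquad \varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\quad(n=2),\qquad\varepsilon^{-2n/(n+2)}\quad(n\ge3).$$
The upper bound is independent of the cardinality and parametrization of $\mathcal F$.

There is also a dichotomy for each target. If $\mathbf C_{\mathcal F}(\psi)\le T$, then $\mathcal E_{\mathcal F}(\psi;T,N)=O(r_n(N))$. Otherwise the error stays bounded away from zero.

Finally, the proof is a pruning procedure. Any network, however deep, is approximated at the rate $r_n(N)$ by at most $N$ of its own layers, in their original order and with new durations.

## 3. The rate with finitely many layers: a one-dimensional example

We first show that the error can be of order $1/N$ for a single family on the line. The two lemmas used here will be needed again later.

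**Lemma 3.1.** *For controls $u,\tilde u$ let $D(t,x)=\int_0^t(\tilde u(s)-u(s))(X_u(s,x))\,ds$. Then*
$$|X_{\tilde u}(T,x)-X_u(T,x)|\le|D(T,x)|+Le^{LT}\int_0^T|D(t,x)|\,dt\le e^{2LT}\sup_t|D(t,x)|.$$

*Proof.* The distance $e(t)$ between the trajectories satisfies $e(t)\le|D(t,x)|+L\int_0^te$. Apply Grönwall's inequality, and then $1+LTe^{LT}\le e^{2LT}$. ∎

A point moving at unit speed acts as a clock, and it prevents a network from spending much time on reversed fields.

**Lemma 3.2.** *Let $\{\pm f_1,\dots,\pm f_m\}$ be $L$-admissible on $\mathbb R^n$. Suppose that every $f_i$ has first component $1$ on the closed ball of radius $L\tau$ about a point $o$, and that $\psi(o)_1=o_1+\tau$. If a network of horizon $\tau$ is within $\varepsilon$ of $\psi$, then replacing each $-f_i$ in it by $f_i$ gives a network within $(1+Le^{2L\tau})\varepsilon$ of $\psi$.*

*Proof.* Let $b$ be the total time spent on the fields $-f_i$. The first coordinate of $o$ advances by $\tau-2b$, so $2b\le\varepsilon$. Apply Lemma 3.1 with $|D|\le2Lb$. ∎

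Define $f_\pm:\mathbb R\to\mathbb R$ by
$$f_\pm(x)=\pm1+|x|\ \text{ on }[-1,1],\qquad f_\pm=\pm1\ \text{ on }[2,4],\qquad f_\pm=1\ \text{ on }[5,7].$$
Let them vanish outside $(-2,8)$ and interpolate linearly on the remaining intervals. The family $\mathcal F=\{\pm f_+,\pm f_-\}$ is $2$-admissible.

**Proposition 3.3.** *Let $0<\tau\le1/4$, and let $\psi$ be the time-$\tau$ flow of $(f_++f_-)/2$. Then $\mathcal E_{\mathcal F}(\psi;\tau,N)\ge c\tau^2/N$ for all $N$, with $c$ absolute.*

*Proof.* We have $\psi(0)=0$, $\psi(3)=3$ and $\psi(6)=6+\tau$. No point moves more than $1/2$ in time $\tau$. By Lemma 3.2 it suffices to consider a network with control $f_{\sigma(t)}$, where $\sigma(t)=\pm1$. Let $\varepsilon$ be its error.

The trajectory of $3$ gives $|\int_0^\tau\sigma|\le\varepsilon$. The trajectory $x(t)$ of $0$ satisfies $\dot x=\sigma+|x|$ and $|x(\tau)|\le\varepsilon$. Hence $\int_0^\tau|x|\le2\varepsilon$.

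During a layer of duration $t_i$, the function $x$ is monotone with speed at least $1/2$. That layer therefore contributes at least $t_i^2/8$ to $\int|x|$. Thus $2\varepsilon\ge\sum t_i^2/8\ge\tau^2/(8N)$. ∎

In this example the endpoint records the time average of a deviation. Lemma 3.1 says that this average and the terminal deviation are all that we need to control.

## 4. The rate with finitely many layers: the general case

### 4.1. Preliminaries on relaxed flows

Let $\mathcal R(T)$ be the set of maps $X_u(T,\cdot)$ over all controls $u$.

**Lemma 4.1.** *For $T>0$ we have $\mathcal R(T)=\overline{\mathcal A_{\mathcal F}(T)}=\{\psi:\mathbf C_{\mathcal F}(\psi)\le T\}$. This is also the set of endpoints of horizontal curves from $\mathrm{Id}$ of length at most $T$.*

*Proof.* For a control $u$ write $U(t)=\int_0^tu$. Freezing $X_u$ on each of $p$ equal time intervals shows that the function $D$ of Lemma 3.1 satisfies
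$$|D|\le2p\sup_t\|\tilde U(t)-U(t)\|+2L^2T^2/p.$$
Thus uniform convergence of primitives implies convergence of flows.

The primitives are $L$-Lipschitz curves in the compact set $TK$. Any sequence of them has a subsequence converging uniformly to a curve $U$ whose difference quotients lie in $K$. For almost every $t$, these quotients converge at all points of a countable dense subset of $M$. By compactness of $K$ they then converge uniformly. So $U$ is the primitive of a control, and $\mathcal R(T)$ is compact.

Given a control $u$, divide $[0,T]$ into $p$ equal intervals. On each, approximate the mean of $u$ within $1/p$ by a finite convex combination of members of $\mathcal F$, and run these members in turn for the corresponding fractions of the interval. The primitives converge to $U$ as $p\to\infty$. Hence $\mathcal R(T)=\overline{\mathcal A_{\mathcal F}(T)}$.

Since $0\in K$, the sets $\mathcal R(T)$ increase with $T$. Every member of $\mathcal R(T+\epsilon)$ is within $L\epsilon$ of $\mathcal R(T)$, so $\bigcap_{\epsilon>0}\mathcal R(T+\epsilon)=\mathcal R(T)$. This gives the second equality.

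The flow of a control, rescaled to $[0,1]$, is horizontal and has length at most $T$. Conversely, reparametrize a horizontal curve of length at most $T$ by $t\mapsto\int_0^t(\|v\|_{\mathcal F}+\epsilon)$. Its new velocity field $v/(\|v\|_{\mathcal F}+\epsilon)$ lies in $K$. Its endpoint thus lies in $\mathcal R(T+\epsilon)$ for every $\epsilon>0$. ∎

*Proof of Theorem 2.1(i).* Both sides are invariant under right composition, so take $\psi_2=\mathrm{Id}$ and apply Lemma 4.1. If the distance is zero, then $\psi_1=\mathrm{Id}$ and the constant curve is a minimizer. ∎

### 4.2. Balancing the partial sums of Lipschitz maps

Put $\Delta(m)=m\,r_n(m)$. In this subsection $C$ depends only on $n$ and $d$.

**Proposition 4.2.** *There are absolute constants $\delta>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $G_1,\dots,G_m:\mathbb T^n\to\mathbb R^d$ satisfy $\|G_i\|\le1$ and $\operatorname{Lip}G_i\le1$. Let $p_1,\dots,p_m\ge0$ have sum $1$. Then some $\xi\in[-1,1]^m$ has at least $\delta m$ coordinates equal to $\pm1$ and satisfies*
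$$\sup_{x\in\mathbb T^n}\sum_{k=1}^mp_k|S_k(x)|\le C\Delta(m),\qquad S_k=\sum_{i\le k}\xi_iG_i.$$

We begin with a linear version of the self-balancing walk of Alweiss, Liu and Sawhney [2].

**Lemma 4.3.** *Let $v_1,\dots,v_m$ lie in the unit ball of a real Hilbert space $H$. There is a subspace $E\subset\mathbb R^m$ with $\dim E\ge m/2$ such that $\|\sum_{i\le k}\xi_iv_i\|_H\le6|\xi|$ for all $\xi\in E$ and all $k$.*

*Proof.* Put $w_i=v_i/3$, $Y_k=\sum_{i\le k}\xi_iw_i$ and $\zeta_k=\xi_k+\langle Y_{k-1},w_k\rangle$. The linear map $\xi\mapsto\zeta$ is triangular with unit diagonal, hence invertible. Moreover,
$$\|Y_k\|_H^2-\|Y_{k-1}\|_H^2=2\xi_k\langle Y_{k-1},w_k\rangle+\xi_k^2\|w_k\|_H^2\le\zeta_k^2,$$
so $\|Y_k\|_H\le|\zeta|$.

Write $\xi=\zeta-R\zeta$. Then $|(R\zeta)_k|\le|\zeta|/3$ for all $\zeta$, so every row of $R$ has norm at most $1/3$. The squared singular values of $R$ sum to at most $m/9$, and at most $4m/9$ singular values exceed $1/2$. On the span of the other right singular vectors we have $|\zeta|\le2|\xi|$. Let $E$ be the image of this span under $I-R$. ∎

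We use two facts about a standard Gaussian vector $g$ in a Euclidean space. Royen's correlation inequality [17] states that $\mathbb P(g\in W\cap W')\ge\mathbb P(g\in W)\mathbb P(g\in W')$ for closed symmetric convex sets. Gaussian concentration [15] gives, for closed $W$,
$$\mathbb P(g\in W)\,\mathbb P(\operatorname{dist}(g,W)\ge t)\le e^{-t^2/4}.\tag{4.1}$$
The next lemma and its proof are Rothvoss's partial colouring argument [16], with constants adapted to our setting.

**Lemma 4.4.** *There are absolute constants $\delta>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let $g$ be standard Gaussian in a subspace $E\subset\mathbb R^m$ with $\dim E\ge m/2$. Let $W\subset E$ be closed, symmetric and convex, with $\mathbb P(g\in W)\ge e^{-\delta m}$. Then some point of $4W\cap[-1,1]^m$ has at least $\delta m$ coordinates equal to $\pm1$.*

*Proof.* For an index set $I$ let $W_I=\{y\in W:|y_i|\le1/4\text{ for }i\in I\}$. Each $g_i$ has variance at most $1$, so $\mathbb P(|g_i|\le1/4)\ge e^{-2}$. The correlation inequality gives $\mathbb P(g\in W_I)\ge e^{-3\delta m}$ when $|I|\le\delta m$.

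By (4.1), the probability that $\operatorname{dist}(g,W_I)\ge\sqrt m/4$ for some such $I$ is at most $(e/\delta)^{\delta m}e^{3\delta m-m/64}$. For a small fixed $\delta$ this tends to zero. So does $\mathbb P(|g|<\sqrt m/2)$, uniformly in $E$, by Chebyshev's inequality. Fix $g$ outside both events.

Let $y$ be the point of $W_{\{1,\dots,m\}}$ nearest to $g$, and let $I=\{i:|y_i|=1/4\}$. Then $y$ minimizes the distance to $g$ on $W_I$ locally, and hence globally by convexity. Therefore
$$\operatorname{dist}(g,W_I)\ge|g|-|y|\ge\sqrt m/4.$$
This forces $|I|>\delta m$, and $4y$ is the required point. ∎

*Proof of Proposition 4.2.*

**Step 1: pointwise bounds on a subspace.** Apply Lemma 4.3 in $H^1(\mathbb T^n;\mathbb R^d)$. For $\xi\in E$ and all $k$ we obtain $\|S_k\|_{H^1}\le C|\xi|$. Cauchy–Schwarz also gives $\|S_k\|_{W^{1,\infty}}\le C\sqrt m\,|\xi|$.

Fix a real Schwartz function $\theta$ whose Fourier transform equals $1$ near the origin and is supported in the ball of radius $2$. Put $\theta_\rho=\rho^{-n}\theta(\cdot/\rho)$. Split a function on the torus as $F=(F-F*\theta_\rho)+F*\theta_\rho$. Taylor's formula bounds the first part, and Cauchy–Schwarz on the Fourier series bounds the second. For every integer $q\ge1$ and $0<\rho\le1$ this gives
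$$\|F\|\le C_q\rho^q\|F\|_{W^{q,\infty}}+C_q\Big(\sum_{l\in\mathbb Z^n,\ |l|\le2/\rho}(1+|l|^2)^{-q}\Big)^{1/2}\|F\|_{H^q}.\tag{4.2}$$

Take $q=1$ and $\rho=m^{-1/n}$. The sum is $O(1)$, $O(\log(m+1))$ or $O(m^{1-2/n})$ according as $n=1$, $n=2$ or $n\ge3$. In every case $\rho\sqrt m\le C\Delta(m)$. Hence, with $\Lambda=C\Delta(m)$,
$$\|S_k\|+m^{-1/n}\operatorname{Lip}S_k\le\Lambda|\xi|\qquad(\xi\in E,\ 1\le k\le m).\tag{4.3}$$

**Step 2: chaining.** For $j\ge0$ let $\Gamma_j\subset\mathbb T^n$ be the grid of mesh $2^{-j}/\lceil\sqrt n\,m^{1/n}\rceil$. It has at most $C2^{jn}m$ points. For $j\ge1$ and $x\in\Gamma_j$ choose $x'\in\Gamma_{j-1}$ within distance $2^{-j}m^{-1/n}$ of $x$. Define seminorms on $E$ by
$$\pi_{0,x}(\xi)=\sum_kp_k|S_k(x)|,\qquad\pi_{j,x}(\xi)=\sum_kp_k|S_k(x)-S_k(x')|\quad(j\ge1).$$

By (4.3), $2^j\Lambda^{-1}\pi_{j,x}(\xi)$ is a convex combination of terms $|A\xi|$, where each $A:E\to\mathbb R^d$ has operator norm at most $1$. Let $g$ be standard Gaussian in $E$. Then $|Ag|$ is at most the norm of an orthogonal projection of $g$ of rank at most $d$, so $\mathbb Ee^{|Ag|}\le C$. The inequalities of Jensen and Markov give
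$$\mathbb P\big(\pi_{j,x}(g)>\lambda(j+1)2^{-j}\Lambda\big)\le Ce^{-\lambda(j+1)}.$$

Let $W$ consist of the $\xi\in E$ with $\pi_{j,x}(\xi)\le\lambda(j+1)2^{-j}\Lambda$ for all $j\ge0$ and $x\in\Gamma_j$. For sufficiently large $\lambda=\lambda(n,d)$, the correlation inequality yields
$$\mathbb P(g\in W)\ge\prod_{j\ge0}\big(1-Ce^{-\lambda(j+1)}\big)^{C2^{jn}m}\ge e^{-\delta m}.$$
For $\xi\in W$, telescoping gives $\sum_kp_k|S_k(x)|\le4\lambda\Lambda$ on every grid, and hence on all of $\mathbb T^n$. Lemma 4.4 completes the proof. ∎

Chaining has also been combined with discrepancy bounds for kernel coresets [4]. Here the correlation inequality avoids the logarithm that a union bound over the grid would cost.

### 4.3. Removing layers

Extend each $f\in\mathcal F$ to $\mathbb R^d$ with the same bounds, by Kirszbraun's theorem followed by projection onto the ball of radius $L$. The flows on $M$ are unchanged.

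Fix a smooth map $\alpha:\mathbb T^n\to\mathbb R^d$ whose image contains $M$. To obtain one, cover $M$ by finitely many parametrized closed balls and half-balls, place their domains disjointly in $\mathbb T^n$, and extend using cutoffs. Constants now depend only on $n$, $d$ and $\operatorname{Lip}\alpha$.

**Lemma 4.5.** *Suppose that a network of horizon $T$ contains $m\ge m_0$ disjoint pairs of consecutive layers, each pair of total duration at most $h$. Time can be redistributed within these pairs so that at least $\delta m/2$ of them contain a layer of duration zero, while the map changes by at most $CLhe^{3LT}\Delta(m)$ on $\alpha(\mathbb T^n)$.*

*Proof.* Let $X$ be the flow of the network, and number the pairs chronologically. Suppose the $i$-th pair uses $f_i$ on $[s_i-a_i,s_i)$ and $f_i'$ on $[s_i,s_i+b_i)$. Put $c_i=\min\{a_i,b_i\}$. Given $\xi\in[-1,1]^m$, move each switching time $s_i$ to $s_i+c_i\xi_i$.

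Set $\kappa=2Lhe^{LT}\max\{1,\operatorname{Lip}\alpha\}$ and
$$G_i(z)=\kappa^{-1}c_i\,(f_i-f_i')\big(X(s_i,\alpha(z))\big).$$
These maps satisfy the hypotheses of Proposition 4.2. Let $k(t)=\#\{i:s_i\le t\}$ and $S_0=0$. The function $D$ of Lemma 3.1, formed from the old and new controls, satisfies
$$|D(t,\alpha(z))-\kappa S_{k(t)}(z)|\le L^2hT+2Lh.\tag{4.4}$$
Indeed, freezing $X$ at $s_i$ on the $i$-th altered interval costs at most $L^2c_i^2$, and $\sum c_i^2\le hT$. At time $t$ at most one pair is incomplete, which costs at most $2Lh$.

For $1\le k<m$ put $p_k=|\{t\in[0,T]:k(t)=k\}|/(2T)$, and put $p_m=1-\sum_{k<m}p_k$. Then
$$|S_m(z)|+\frac1T\int_0^T|S_{k(t)}(z)|\,dt\le2\sum_kp_k|S_k(z)|.$$
Choose $\xi$ by Proposition 4.2. Lemma 3.1 and (4.4) give the claimed error bound for both $\xi$ and $-\xi$.

Whenever $|\xi_i|=1$, at least one of these two choices makes a duration in the $i$-th pair vanish. One of them therefore does so in at least $\delta m/2$ pairs. ∎

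*Proof of Theorem 2.1(ii).* Put $\psi=\psi_1\circ\psi_2^{-1}$. By Lemma 4.1, $\psi$ is a limit of networks of horizon $T$. All these maps are within $LT$ of the identity, so we may assume that $N$ exceeds a large absolute constant. Start with a network within $LTr_n(N)$ of $\psi$.

Suppose the current network has $\ell>N$ layers, and put $m=\lfloor\ell/4\rfloor\ge\ell/5$. Among $2m$ disjoint pairs of consecutive layers, the $m$ shortest each have duration at most $T/m$. Lemma 4.5 removes at least $\delta\ell/10$ layers and preserves the horizon. It changes the map by at most $CLTe^{3LT}r_n(\ell)$.

Repeat until at most $N$ layers remain. The successive values of $\ell$ decrease at least geometrically. Since $r_n(\ell)\le(N/\ell)^{1/2}r_n(N)$ for $\ell\ge N$, the errors sum to at most $CLTe^{3LT}r_n(N)$. ∎

## 5. Optimality of the rate

We first work in Euclidean space and with short horizons.

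**Proposition 5.1.** *For each $n$ there are $L_0,\tau_0>0$ and a ball $B_0\subset\mathbb R^n$ with the following property. Given $0<\tau\le\tau_0$, for all sufficiently large $N$ there are a finite $L_0$-admissible family $\mathcal F$ supported in $B_0$ and a piecewise constant control whose time-$\tau$ flow $\psi$ satisfies*
$$\mathcal E_{\mathcal F}(\psi;\tau,N)\ge c(n,\tau)\,r_n(N).$$

Proposition 3.3 covers $n=1$.

### 5.1. Dimensions three and higher

We encode the Hadamard example of discrepancy theory [22] in the motion of separated points.

*Proof of Proposition 5.1 for $n\ge3$.* Let $m\in[2N,4N)$ be a power of two, and let $H$ be an $m\times m$ Hadamard matrix. Put $\rho=1/(4\lceil m^{1/n}\rceil)$ and choose $4\rho$-separated points $z_1,\dots,z_m$ in the unit cube. Let $\vartheta:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on the unit ball and supported in the open ball of radius $2$. Define
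$$f_i(x)=\rho\sum_{k=1}^mH_{ki}\,\vartheta\Big(\frac{x-z_k}\rho\Big)e_1,\qquad\mathcal F=\{\pm f_1,\dots,\pm f_m\}.\tag{5.1}$$
These fields have uniformly bounded size and Lipschitz constant. Take $\tau_0=1$, and let $\psi$ be the time-$\tau$ flow of $m^{-1}\sum f_i$.

Within time $1$ no point moves more than $\rho$. Thus $z_k$ stays in a ball on which all the fields are constant. A network spending net signed time $w_i$ on $f_i$ moves $z_k$ by $\rho(Hw)_ke_1$. The target corresponds to $w_i^*=\tau/m$.

With $N$ layers, at least $m/2$ coordinates of $w$ vanish. Since $H/\sqrt m$ is orthogonal, the error is at least
$$\rho\max_k|(H(w-w^*))_k|\ge\rho|w-w^*|\ge\frac{\rho\tau}{\sqrt{2m}}\ge c\tau N^{-1/2-1/n}.\qquad∎$$

### 5.2. Dimension two

Let $\Omega$ be an equilateral triangle of side $1$ with a vertex at the origin, and let $\mu$ be normalized area on it. Subdivide repeatedly, splitting each triangle into $16$ congruent *children*. Generation $\mathcal Q_j$ consists of $16^j$ triangles of side $4^{-j}$.

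Put $J=\lfloor\log_{256}N\rfloor$, so that $16^J\le\sqrt N$, and let $V$ be the set of vertices of generation $J$. We first construct a sequence of functions whose partial sums cannot be followed by any sparse reweighting.

**Lemma 5.2.** *For large $N$ there are $m\in[N,CN]$ and $1$-Lipschitz functions $G_1,\dots,G_m:\mathbb R^2\to\mathbb R$ supported in $\Omega$ such that*
$$\max_{z\in V}\frac1m\sum_{k=0}^{m-1}\Big|\sum_{i\le k}(1-w_i)G_i(z)\Big|\ge c\sqrt J$$
*for every $w\in\mathbb R^m$ with at most $N$ nonzero entries. The constants are absolute.*

We add bumps at all scales and stop where the gradient becomes large. This device comes from the matching lower bound of Ajtai, Komlós and Tusnády [1].

*Proof.*

**Step 1: the bumps.** On a triangle $Q\in\mathcal Q_j$ use barycentric coordinates with sum $4$. Let $\phi_Q$ be affine on each child, equal to $1$ at $(2,1,1)$, to $-1$ at $(1,2,1)$, and to $0$ at all other vertices of children. Extend it by zero. It is continuous and has integral zero. Also $\|\nabla\phi_Q\|=C_04^j$ for an absolute constant $C_0$.

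For $S=\sum_{j<J}\sum_{Q\in\mathcal Q_j}c_Q\phi_Q$ consider the martingale differences
$$\omega_j=\mathbb E_\mu[S\mid\mathcal Q_{j+1}]-\mathbb E_\mu[S\mid\mathcal Q_j].$$
We claim that
$$|c_Q|\le6\max_Q|\omega_j|\qquad(Q\in\mathcal Q_j).\tag{5.2}$$
Coarser bumps are affine on $Q$, and finer bumps have mean zero on each child. So the value of $\omega_j$ on a child is the value of $A+c_Q\phi_Q$ at its centroid, for one affine function $A$.

On the three corner children $\phi_Q$ vanishes. Hence $|A|\le\max_Q|\omega_j|$ on the convex hull of their centroids. That hull contains the centroid of the child with vertices $(3,1,0),(3,0,1),(2,1,1)$, where $\phi_Q=1/3$. This proves (5.2).

**Step 2: random Lipschitz functions.** Put $\ell_j=J16^j$. Let $A_0\ge3$ be a large absolute constant. Choose a multiple $P$ of $\ell_{J-1}$ in $[A_0N,(A_0+1)N]$, which is possible because $\ell_{J-1}\le N$. Set $m=2P$.

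Take independent uniform signs $\epsilon_{iQ}$. For $1\le i\le m$ define $g_i^0=0$ and, for $0\le j<J$,
$$g_i^{j+1}=g_i^j+\sum_{Q\in\mathcal Q_j}a_{iQ}\phi_Q,\qquad a_{iQ}=\ell_j^{-1/2}\chi_{iQ}\epsilon_{iQ}.$$
Here $\chi_{iQ}=1$ if the constant gradient of $g_i^j$ on $Q$ has norm at most $2C_0$, and $\chi_{iQ}=0$ otherwise.

Each step changes the gradient by at most $C_0/\sqrt J$, and only where its norm is at most $2C_0$. Thus $G_i=g_i^J/(3C_0)$ is $1$-Lipschitz.

Since $\int_Q\nabla\phi_Q=0$, the gradient increments are orthogonal in $L^2(\mu)$, and $\int|\nabla g_i^j|^2d\mu\le C_0^2$. Consequently, for every choice of signs and every $i,j$,
$$\chi_{iQ}=1\ \text{ for at least three quarters of the }Q\in\mathcal Q_j.\tag{5.3}$$

**Step 3: many block sums are large.** Fix an integer offset $0\le k_0<P$. A *test* of level $j<J$ is a pair $(Q,B)$, where $Q\in\mathcal Q_j$ and $B$ is one of the integer intervals
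$$(k_0+b\ell_j,\ k_0+(b+1)\ell_j],\qquad0\le b<P/\ell_j.$$
There are $P/J$ tests at each level, and $P$ in total. We show that the signs can be chosen so that, for every offset and every $w$ with at most $N$ nonzero entries,
$$\Big|\sum_{i\in B}(1-w_i)a_{iQ}\Big|\ge\frac14\quad\text{for at least }P/120\text{ tests}.\tag{5.4}$$

Fix the offset and a set $I$ of $N$ indices, and condition on all signs with $i\in I$. For $w$ supported in $I$, the sum in (5.4) is $Z_{Q,B}+Y_{Q,B}$, where
$$Z_{Q,B}=\sum_{i\in B\setminus I}a_{iQ},\qquad Y_{Q,B}=\sum_{i\in B\cap I}(1-w_i)a_{iQ}.$$
As $w$ varies, $Y$ stays in a fixed subspace of $\mathbb R^P$ of dimension at most $N$. Record its sign pattern $\sigma\in\{\pm1\}^P$, counting zero as positive. These patterns form a class of VC dimension at most $N$. By the Sauer–Shelah lemma there are at most $(eP/N)^N$ of them [7, Chapter 4].

Fix one pattern, and let $U$ count the tests with $\sigma_{Q,B}Z_{Q,B}\ge1/4$. Each of these satisfies the inequality in (5.4) whenever $Y$ has pattern $\sigma$.

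Condition further on the signs of generations below $j$. The variables $Z_{Q,B}$ of level $j$ are now independent Rademacher sums. Their variances are
$$\ell_j^{-1}\sum_{i\in B\setminus I}\chi_{iQ}\le1.$$
By (5.3) the average variance is at least $\frac34(1-N/P)\ge\frac12$. So at least a third of the variances are at least $1/4$.

For each such test, symmetry and the Paley–Zygmund inequality, with $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, give $\mathbb P(\sigma_{Q,B}Z_{Q,B}\ge1/4)\ge3/32$. Successive conditioning yields
$$\mathbb Ee^{-U}\le\big(1-\tfrac3{32}(1-e^{-1})\big)^{P/3}\le e^{-P/60}.$$
Hence $\mathbb P(U<P/120)\le e^{-P/120}$. Summing over patterns, sets $I$ and offsets, the probability that (5.4) ever fails is at most
$$P\,(2eP/N)^N(eP/N)^Ne^{-P/120}.$$
This is less than $1$ when $A_0$ and $N$ are large. Fix signs for which (5.4) always holds.

**Step 4: adding the scales.** Given $w$, write
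$$S_k=\sum_{i\le k}(1-w_i)g_i^J=\sum_Qc_Q(k)\phi_Q.$$
Let $\beta_j(k)$ be the proportion of $Q\in\mathcal Q_j$ with $|c_Q(k)|\ge1/8$. If a test satisfies (5.4), then $|c_Q|\ge1/8$ at one of the endpoints of $B$. Summing over the $P$ offsets gives
$$\frac{P^2}{120}\le\sum_{j<J}2\cdot16^j\frac P{\ell_j}\sum_{k=0}^{m-1}\beta_j(k),\qquad\text{so}\qquad\frac1m\sum_{k=0}^{m-1}\sum_{j<J}\beta_j(k)\ge\frac J{480}.$$

Let $\nu(k,x)\le J$ count the levels at which the martingale difference of $S_k$ has absolute value at least $1/48$ at $x$. By (5.2), each triangle counted by $\beta_j(k)$ has a child on which this happens. So the mean of $\nu$ over $(k,x)$ is at least $2c_1J$, where $c_1=1/(32\cdot480)$.

It follows that $\nu\ge c_1J$ on a set of pairs $(k,x)$ of normalized measure at least $c_1$. On that set the square function $(\sum_j\omega_j^2)^{1/2}$ of $S_k$ is at least $\sqrt{c_1J}/48$. Burkholder's weak type inequality [5] states that
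$$\lambda\,\mu\Big\{\Big(\sum_j\omega_j^2\Big)^{1/2}\ge\lambda\Big\}\le C\int|S_k|\,d\mu.$$
Averaging over $k$ gives $\int m^{-1}\sum_{k<m}|S_k|\,d\mu\ge c\sqrt J$. The integrand is convex on each triangle of $\mathcal Q_J$, so it attains its maximum in $V$. ∎

We now turn this into a bound on the endpoint error. A competing network may reorder, repeat and reverse layers. The second component of our fields penalizes departures from the intended order and from the intended trajectories.

*Proof of Proposition 5.1 for $n=2$.*

**Step 1: the family and the target.** Take $G_i$ from Lemma 5.2, and note that $\|G_i\|\le1$. Put $h=\tau/m$, $i_*(t)=\lceil t/h\rceil$ and
$$y_t(z)=z+\Big(\int_0^tG_{i_*(s)}(z)\,ds\Big)e_1.$$
For $t\le\tau\le1/2$, the map $y_t$ is a homeomorphism of $\mathbb R^2$ with $2$-Lipschitz inverse. Also $\|y_t-y_s\|\le|t-s|$. With $o=(0,6)$, define
$$f_i(x)=\begin{cases}G_i(y_{ih}^{-1}(x))\,e_1+\operatorname{dist}(x,y_{ih}(V))\,e_2,&|x|\le2,\\ e_1+|x_1-ih|\,e_2,&|x-o|\le1.\end{cases}$$
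Extend the two formulas using fixed cutoffs with disjoint compact supports. Then $\mathcal F=\{\pm f_i\}$ is $L_0$-admissible for an absolute $L_0\ge1$. Take $\tau_0=1/(2L_0)$, so that trajectories from $V$ and $o$ stay in the two discs.

Let $\psi$ be the time-$\tau$ flow of the control $f_{i_*(t)}$. Then $\psi(o)=o+(\tau,\tau h/2)$. For $z\in V$ we have $f_i(y_{ih}(z))=G_i(z)e_1$, so $y_t(z)$ solves the target equation up to a velocity error $L_0h$. By Grönwall's inequality $|\psi(z)-y_\tau(z)|\le Ch$. In particular $|\psi(z)_2-z_2|\le Ch$.

Suppose a network with $N$ layers and horizon $\tau$ has error $\varepsilon$, and put $\eta=\varepsilon+h$. By Lemma 3.2 there is such a network with control of the form $f_{i(t)}$ and error at most $C\varepsilon$. Let $hw_i$ be the total time for which $i(t)=i$. Then $w$ has at most $N$ nonzero entries. Choose $z\in V$ for this $w$ by Lemma 5.2, and let $x(t)$ be its trajectory.

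**Step 2: the network follows the target on average.** The second coordinate of the trajectory of $o$ gives
$$\int_0^\tau|t-i(t)h|\,dt\le C\eta.\tag{5.5}$$
The second coordinate of $x(t)$ gives $\int_0^\tau\operatorname{dist}(x(t),y_{i(t)h}(V))\,dt\le C\eta$. Together these imply
$$\int_0^\tau\operatorname{dist}(x(t),y_t(V))\,dt\le C\eta.\tag{5.6}$$

The function $e(t)=|x(t)-y_t(z)|$ is $C$-Lipschitz and vanishes at $0$. The set $y_t(V)$ is $4^{-J}/2$-separated. Hence $e(t)$ equals the integrand of (5.6) whenever $e(t)\le4^{-J}/4$.

If $e$ reaches $4^{-J}/4$, integrating up to the first such time gives $\eta\ge c16^{-J}\ge cN^{-1/2}$. For large $N$ this is more than we need. We may therefore assume that
$$\int_0^\tau e(t)\,dt\le C\eta.\tag{5.7}$$

**Step 3: reading off the partial sums.** Since $G_i\circ y_{ih}^{-1}$ is $2$-Lipschitz,
$$|\dot x_1(s)-G_{i(s)}(z)|\le2e(s)+2|s-i(s)h|.$$
By (5.5) and (5.7), for every $t$,
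$$\Big|\int_0^tG_{i(s)}(z)\,ds-\int_0^tG_{i_*(s)}(z)\,ds\Big|\le e(t)+C\eta.\tag{5.8}$$
The second integral is within $h$ of $h\sum_{i\le t/h}G_i(z)$. The first differs from $h\sum_{i\le t/h}w_iG_i(z)$ by
$$\int_0^\tau\big(\mathbf 1_{s\le t}-\mathbf 1_{i(s)h\le t}\big)G_{i(s)}(z)\,ds.$$
The norm of this expression in $L^1(dt)$ is at most $\int_0^\tau|s-i(s)h|\,ds\le C\eta$. Integrating (5.8) over $t$ therefore gives
$$h^2\sum_{k=0}^{m-1}\Big|\sum_{i\le k}(1-w_i)G_i(z)\Big|\le C(\varepsilon+h).$$
By the choice of $z$, the left side is at least $c\tau h\sqrt J$. For large $N$ we conclude that $\varepsilon\ge c\tau^2\sqrt{\log N}/N$. ∎

### 5.3. Proof of Theorem 2.2

(i) Mollify the finitely many fields in Proposition 5.1, both in the family and in the target control. By Lemma 3.1, this changes all networks and the target by a uniformly small amount. We may thus assume that the fields are smooth and supported in the interior of a fixed closed ball $B_1$.

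Let $\Phi$ be a smooth embedding of $B_1$ into the interior of $M$. Push the fields forward by $\Phi$ and extend by zero. The resulting family is $C_\Phi L_0$-admissible. Choose $\tau\le\tau_0$ with $C_\Phi L_0\tau\le LT$, and multiply the fields by $\tau/T$.

The new family is $L$-admissible. On $\Phi(B_1)$, its networks of horizon $T$ are the conjugates of the old networks of horizon $\tau$. Since $\Phi$ is bi-Lipschitz, the lower bound persists. The conjugated target has $\mathbf C_{\mathcal F}\le T$ by Lemma 4.1. The error is nonincreasing in $N$, so small $N$ are covered by decreasing $c$.

(ii) Choose disjoint coordinate balls in the interior of $M$ with diameters tending to zero. The construction in (i), with $L/2$ in place of $L$, works in the $k$-th ball with a constant $c_k$ independent of $N$. Choose increasing $N_k$ with $\epsilon_{N_k}\le c_k$. Let $\mathcal F_k$ and $u_k$ be the family and target control for $N_k$ in that ball.

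The supports are disjoint, so $\mathcal F=\{\sum_kf_k:f_k\in\mathcal F_k\}$ is $L$-admissible. The tails of these sums tend to zero uniformly. Hence $\sum_ku_k$ takes values in the closed convex hull of $\mathcal F$, and its time-$T$ flow $\psi$ has $\mathbf C_{\mathcal F}(\psi)\le T$. Restricting any network to the $k$-th ball gives $\mathcal E_{\mathcal F}(\psi;T,N_k)\ge c_kr_n(N_k)$. ∎

## 6. Applications

Throughout this section $\mathcal F$ is $L$-admissible and $\mathbf C_{\mathcal F}(\psi)\le T$.

### 6.1. Discrete residual networks

Extend the fields to $\mathbb R^d$ as in Section 4.3. Put $\bar r_2(N)=\log(N+1)/N$, and $\bar r_n=r_n$ for $n\ne2$.

**Proposition 6.1.** *For every $N$ there is a residual network (1.1) with $t_k\ge0$ and $\sum t_k=T$ such that*
$$\sup_{x_0\in M}|x_N-\psi(x_0)|\le C_MLTe^{3LT}r_n(N).$$
*If all steps must equal $T/N$, the same holds with $\bar r_n$ in place of $r_n$.*

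*Proof.* Replacing flows of duration at most $h$ by Euler steps costs at most $L^2hTe^{LT}$. The case $N=1$ is trivial. For $N\ge2$, apply Theorem 2.1 with $\lfloor N/2\rfloor$ layers and cut the layers at the multiples of $T/\lceil N/2\rceil$. This proves the first statement.

For equal steps, rounding the switching times shows that $\psi$ is a limit of networks with $2^jN$ layers of equal duration, as $j\to\infty$. It suffices to pass from $2m$ equal layers to $m$ equal layers at cost $CLTe^{3LT}\bar r_n(m)$, and then to sum over $m=2^jN$. Group the $2m$ layers into $m$ consecutive pairs of duration $h=T/m$.

For $n\ge3$, apply Lemma 4.5 repeatedly to the pairs in which both durations are still positive. Their number decreases geometrically and $\Delta$ is a positive power, so the total cost is at most $CLhe^{3LT}\Delta(m)$. Once fewer than $m_0$ such pairs remain, keep either layer in each. By Lemma 3.1 this costs at most $CLhe^{2LT}$.

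For $n\le2$ we use a theorem of Kulkarni, Reis and Rothvoss [12]. For vectors $v_i$ in a Euclidean unit ball, it provides random signs $\xi_i$ such that $\mathbb E\exp(\langle\sum_{i\le k}\xi_iv_i,a\rangle^2/100)\le2$ for all $k$ and all unit vectors $a$. Apply it, after a constant rescaling, to $(G_i,e_i)\in H^1\oplus\mathbb R^m$, with $G_i$ as in the proof of Lemma 4.5.

The splitting used for (4.2) expresses each component of $S_k(x)$ as a linear functional of $\sum_{i\le k}\xi_i(G_i,e_i)$, with norm at most $C\Delta(m)$. That component is therefore subgaussian with parameter $C\Delta(m)$.

For $n=2$, a maximum over a grid of mesh $1/m$, together with $\operatorname{Lip}S_k\le m$, gives $\mathbb E\|S_k\|\le C\log(m+1)$. For $n=1$, the embedding $H^1\subset C^{1/2}$ makes $S_k(x)-S_k(y)$ subgaussian with parameter $C|x-y|^{1/2}$. Dyadic chaining then gives $\mathbb E\|S_k\|\le C\sum_j2^{-j/2}\sqrt{j+1}\le C$.

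In both cases some $\xi\in\{\pm1\}^m$ has $\sum_kp_k\|S_k\|\le Cm\bar r_n(m)$. Used in the proof of Lemma 4.5, this vector deletes one layer from every pair at the required cost. ∎

For equal steps in dimension two, a factor $\sqrt{\log N}$ remains between this bound and Theorem 2.2. We do not know the exact order in that case.

### 6.2. Low-dimensional inputs

The rate is governed by the dimension of the inputs, even when the state space is larger.

**Proposition 6.2.** *Suppose $Z\subset M$ lies in the image of a Lipschitz map $\alpha:\mathbb T^k\to\mathbb R^d$. For every $N$, some $\varphi\in\mathcal A_{\mathcal F}(T,N)$ satisfies*
$$\sup_Z|\varphi-\psi|\le C(k,d,\operatorname{Lip}\alpha)\,LTe^{3LT}r_k(N).$$

*Proof.* Use this $\alpha$ in Section 4.3, with $k$ in place of $n$. Only its Lipschitz constant entered the estimates. ∎

### 6.3. Smoother layers

As in Jackson's theorem, additional smoothness improves the exponent.

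**Proposition 6.3.** *Let $q$ be an integer with $2\le q<n/2$. Suppose the members of $\mathcal F$ extend to $\mathbb R^d$ with $C^q$ norm at most $L$. Then*
$$\mathcal E_{\mathcal F}(\psi;T,N)\le C(M,q,L,T)\,N^{-1/2-q/n}.$$
*This order is optimal over such families, in the sense of Theorem 2.2(i).*

*Proof.* The spatial derivatives of the flows, of orders $1$ to $q$, are bounded in terms of $d,q,L,T$. Since $\alpha$ in Section 4.3 is smooth, we may take $\kappa=C(M,q,L,T)h$ in Lemma 4.5 so that $\|G_i\|_{C^q}\le1$.

Apply Lemma 4.3 in $H^q$. Use (4.2) with $\rho=m^{-1/n}$, at order $q$ for $S_k$ and at order $q-1$ for $\nabla S_k$. This gives (4.3) with $\Lambda=Cm^{1/2-q/n}$. The chaining step and the removal of layers then go through with $\Delta(m)=m^{1/2-q/n}\ge1$.

For the lower bound, replace the amplitude $\rho$ in (5.1) by $\rho^q$. The fields are then uniformly bounded in $C^q$, and the same computation gives an error of at least $\rho^q\tau/\sqrt{2m}$. Transfer the example to $M$ as in Section 5.3, extend the fields through a tubular neighbourhood, and choose $\tau$ small enough that the rescaled fields have $C^q$ norm at most $L$. ∎
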